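# Batched Nonparametric Bandits with Jumps: A Staircase of Minimax Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

We study two-armed batched contextual bandits in the plane whose mean rewards are Lipschitz except for jumps across unknown curves of bounded length. Under a margin condition with exponent at least one, we determine the minimax regret for $T$ rounds and $M$ batches up to logarithmic factors. It is $T^{c_M/(2c_M-1)}$, where $c_M=1,2,2,3,4,4,4,5,\dots$ is the least $n$ such that $2^M$ divides $(2n)!$. In particular, three batches give the same exponent as two, and seven the same as five. The sequential rate $\sqrt T$ survives the jumps, but reaching it up to logarithmic factors takes order $\ln T/\ln\ln T$ batches, whereas $\ln\ln T$ suffice without jumps. Our algorithm uses a fixed grid. The matching lower bound holds for data-dependent grids and piecewise constant rewards.

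## 1 Introduction

Clinical trials and marketing campaigns assign actions to individuals from their covariates, and usually see the outcomes only a few times. Batched contextual bandits model this constraint. The nonparametric theory assumes that mean rewards vary smoothly with the context. In practice, the benefit of an action may change abruptly at the edge of a subpopulation or a geographic area.

For Lipschitz rewards in dimension $d$ with margin exponent $\alpha$, Jiang and Ma (2025a) showed that the minimax regret is, up to logarithms,
$$T^{\frac{1-\gamma}{1-\gamma^M}},\qquad \gamma=\frac{1+\alpha}{2+d}.\tag{1}$$
Arya (2025) states the same rate for a nearest neighbor policy. The first simulation in that paper, presented as a worst case, has planar contexts and a reward that is a signed sum of indicators of discs. This reward is not Lipschitz, so (1) does not cover it. This suggests a question: *what do jumps across curves cost when feedback comes in batches?*

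One might expect them to cost nothing. In the plane with $\alpha=1$, a randomized sample of size $n$ gives a decision rule with error about $n^{-1/2}$, with or without jumps, and (1) comes from balancing this error across batches. However, the regret exponents differ:

| $M$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|---|
| Lipschitz, from (1) | 1 | 2/3 | 4/7 | 8/15 | 16/31 | 32/63 | 64/127 | 128/255 |
| With jumps | 1 | 2/3 | 2/3 | 3/5 | 4/7 | 4/7 | 4/7 | 5/9 |

We prove the following.

- **An upper bound.** The policy `BaProbe` has regret $\tilde O(T^{c_M/(2c_M-1)})$. It needs no knowledge of the curves, no smoothness of the curves, and no minimum jump size.
- **A matching lower bound.** It holds even if the grid depends on the data, the rewards are piecewise constant, and all jumps lie on one curve of length at most one.
- **An exponential cost in batches.** The exponent that $j$ batches achieve without jumps requires exactly $2^j-j$ batches with them.

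### 1.1 Related Work

Sequential bandits with smooth rewards and a margin condition were analyzed by Rigollet and Zeevi (2010) and Perchet and Rigollet (2013). The closest batched results are those of Jiang and Ma (2025a,b), the second of which gives the price of an unknown margin exponent, and Arya (2025). All of them assume continuous rewards.

Order $\ln\ln T$ batches suffice for near-minimax regret in multi-armed (Perchet et al., 2016; Gao et al., 2019), linear contextual (Ruan et al., 2021), Lipschitz (Feng et al., 2022) and kernelized bandits (Li and Scarlett, 2022). More are needed for gap-dependent guarantees (Gao et al., 2019) or under memory limits (Lyu and Huang, 2026). Here more are needed for ordinary minimax regret, with no constraint other than batching.

Estimation with edges is classical (Korostelev and Tsybakov, 1993). Our box-counting assumption follows Scott and Nowak (2006) and Castro, Willett and Nowak (2005). The latter use coarse-to-fine sampling for active regression, with an additional cusp-free condition that makes the boundary visible at coarse scales. We borrow coarse-to-fine refinement from them but impose no such condition. Features that are invisible at coarse scales determine our rates.

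## 2 Setup

Let $\mathcal X=[0,1)^2$ and $\mathcal A=\{+1,-1\}$. The triples $(X_t,Y_t^{+},Y_t^{-})$, $t\le T$, are i.i.d., with $X_t\sim P_X$ and $\mathbb E[Y_t^a\mid X_t]=f_a(X_t)$. In round $t$ the learner sees $X_t$, plays $a_t$ and earns $Y_t=Y_t^{a_t}$.

An $M$-batch policy has a grid $0=t_0\le t_1\le\dots\le t_M=T$. The rewards of batch $m$, which consists of the rounds in $(t_{m-1},t_m]$, are revealed at time $t_m$. The policy may be randomized, and may choose $t_m$ from the data available at time $t_{m-1}$. With $\Delta=f_+-f_-$, its expected regret is
$$R_T(\pi)=\mathbb E\sum_{t=1}^T|\Delta(X_t)|\,1\{a_t\Delta(X_t)<0\}.$$

Dyadic squares are half-open, so any two are nested or disjoint.

**Assumption 1 (Sub-Gaussian noise).** Given $X_t$, each $Y_t^a-f_a(X_t)$ is $1$-sub-Gaussian. Also, $|f_a|\le1$.

**Assumption 2 (Bounded context density).** $P_X$ has a density with values in $[p_{\min},p_{\max}]$, where $0<p_{\min}\le1\le p_{\max}$.

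**Assumption 3 (Lipschitz smoothness off a jump set).** Some set $\Gamma$ meets at most $A/r$ dyadic squares of side $r$, for every $r=1,\frac12,\frac14,\dots$. Each $f_a$ is $L$-Lipschitz on every dyadic square disjoint from $\Gamma$. Here $A\ge4$.

We call a dyadic square *cut* if it meets $\Gamma$, and *clean* otherwise.

**Assumption 4 (Margin).** For some $\alpha\ge1$ and $D>0$, we have $P_X(0<|\Delta|\le\delta)\le D\delta^\alpha$ for all $\delta>0$.

**Remark 1.** An arc of length $r$ meets at most four dyadic squares of side $r$. Hence $\Gamma$ may be any finite union of rectifiable curves, and $A=4$ suffices for one curve of length one. The value $\alpha=1$ corresponds to reward functions that cross transversally. After rescaling, both planar simulation settings of Arya (2025) satisfy Assumptions 3 and 4.

**Notation.** Constants hidden in $\lesssim$ and $\gtrsim$ depend only on $p_{\min},p_{\max},A,L,D,\alpha$. Throughout, $T$ exceeds a threshold depending on the same parameters. The *cost* of a set is $\mu(E)=\int_E|\Delta|\,dP_X$. A rule $\phi:\mathcal X\to\mathcal A$ has per-round regret $\operatorname{err}(\phi)=\mu(\{\phi\Delta<0\})$.

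## 3 Batched Probing (`BaProbe`) Algorithm

An average over a large region cannot show that an arm is best throughout it, because small islands where the other arm is best barely move the average. Exploring the whole region at the resolution of the islands is too expensive. We therefore explore a sparse random set of small squares intensively, and label the region only if none of them contradicts the label.

The learner first multiplies all rewards by a small constant depending on $L$. We may thus assume that
$$|\Delta|\le1,\qquad \Delta\text{ varies by at most }r/16\text{ on a clean square of side }r.\tag{2}$$

The basic routine takes an accuracy $\eta=2^{-\nu}\in[1/T,1/2]$, with $\nu$ an integer, and an integer $k\ge1$. Put
$$r_j=\max\{2^{-j\lceil\nu/k\rceil},\eta\},\qquad q_j=\min\Big\{1,\frac{10\,\eta\ln T}{r_j}\Big\},\qquad n(\eta)=\lceil C_0\eta^{-2}\ln T\rceil,$$
where $C_0$ is a large constant depending on $p_{\min}$. The routine runs stages $j=1,2,\dots$, one per batch, and ends with the first stage for which $r_j=\eta$. There are at most $\min\{k,\nu\}$ stages, and in each of them
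$$2\le r_{j-1}/r_j\le2\eta^{-1/k}.\tag{3}$$

The *levels* of stage $j$ are the powers of two $\lambda$ with $\sqrt{r_j}\le\lambda\le1$. Level $\lambda$ handles gaps of size about $\lambda$. A *$\lambda$-block* is a dyadic square of side $r_j/\lambda$, and a *$\lambda$-pixel* is a dyadic square of side $\eta/\lambda$. Both sides are at most $\lambda$.

**Algorithm 1: `Probe`$(\eta,k)$.** Start with the unlabeled set $U_0=\mathcal X$. In stage $j$:

1. **Select.** For every level $\lambda$, select each $\lambda$-pixel contained in $U_{j-1}$ independently with probability $q_j$.
2. **Sample.** Use $n(\eta)$ rounds of the batch. If $X_t$ lies in a selected pixel, *explore*: draw $a_t$ uniformly and record $Z_t=2a_tY_t$. Otherwise leave the action to the calling policy. For a selected pixel $I$, let $\bar Z_I$ be the average of this stage's $Z_t$ with $X_t\in I$, or zero if there are none.
3. **Certify.** A $\lambda$-block $Q$ is certified with sign $a$ if both of the following hold.
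   - (i) $Q$ contains a selected $\lambda$-pixel, and $a\bar Z_I\ge\frac34\lambda$ for all selected $\lambda$-pixels $I\subset Q$.
   - (ii) For every level $\lambda'>\lambda$, we have $a\bar Z_I\ge-\frac34\lambda'$ for all selected $\lambda'$-pixels $I\subset Q$.
4. **Label.** Each point of $U_{j-1}$ that lies in a certified block receives the sign of one such block. The remaining points form $U_j$.

Return the rule $\phi$ that plays the label where there is one, and $+1$ elsewhere.

**Algorithm 2: `BaProbe`.** For each $m=2,\dots,M$, run a separate copy of `Probe`$(\eta_m,k_m)$ starting in batch $m-k_m$, and call its output $\phi_m$. Different copies use disjoint rounds. In every round of batch $m$ in which no copy explores, play $\phi_m(X_t)$, with $\phi_1\equiv+1$. The parameters and the grid are given in Section 4.1.

## 4 Minimax Analysis of the Expected Regret

### 4.1 Batch sizes

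Define
$$F(n)=n+\lfloor n/2\rfloor+\lfloor n/4\rfloor+\cdots,\qquad c_m=\min\{n\ge0:F(n)\ge m\}.$$
By Legendre's formula, $F(n)$ is the exponent of $2$ in $(2n)!$. Up to a shift of index, $(c_m)$ is the meta-Fibonacci sequence of Conolly (1989). For $m\ge1$ put
$$\tau_m=2-\frac1{c_m},\qquad k_m=c_m-1,\qquad \beta_m=\frac1{\tau_m}=\frac{c_m}{2c_m-1}.$$

Let $B=T^{\beta_M}$. Batch $m<M$ has $\lfloor B^{\tau_m}/M\rfloor$ rounds, and batch $M$ has the rest. Let $\eta_m$ be the smallest power of two that is at least $B^{1-\tau_m}\ln^2T$.

Informally, the sequence arises as follows. With a regret budget of $B$, a batch of length $B^{2-1/c}$ needs a rule of accuracy $\eta=B^{-1+1/c}$. Each stage of probing shrinks the search region by the factor $B\eta=B^{1/c}$, so $c-1$ stages are needed. Because of noise, a stage is useful only in a batch of length at least $\eta^{-2}=B^{2-1/(c/2)}$. The search for index $c$ therefore cannot begin until index $c/2$ has been reached, and about $c+c/2+c/4+\cdots$ batches are needed in all.

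### 4.2 Regret bounds

Both bounds use one arithmetic fact.

**Lemma 1.** For $m\ge1$ we have $c_m\le m$ and $c_{m-c_m}\le c_m/2\le c_{m-c_m+1}$. Consequently,
$$\tau_i\le2(\tau_m-1)\ \text{ for }1\le i<m-k_m,\qquad \tau_i\ge2(\tau_m-1)\ \text{ for }i\ge m-k_m.\tag{4}$$

*Proof.* Let $n=c_m$, so that $F(n-1)<m\le F(n)$. Since $F(n)=n+F(\lfloor n/2\rfloor)$,
$$m-n\le F(\lfloor n/2\rfloor),\qquad m-n+1>F(\lfloor(n-1)/2\rfloor)\ge0.$$
Thus $m\ge n$, $c_{m-n}\le n/2$ and $c_{m-n+1}\ge\lfloor(n-1)/2\rfloor+1\ge n/2$. Now (4) follows because $(c_i)$ is nondecreasing and $2(\tau_m-1)=2-2/n$. ∎

The guarantee for the basic routine is proved in Appendix A.

**Proposition 1.** Under Assumptions 1–4, the output of `Probe`$(\eta,k)$ satisfies $\mathbb E\operatorname{err}(\phi)\lesssim\eta\ln^2T$. The expected regret of the rounds in which it explores is $\lesssim\eta^{-1-1/k}\ln^5T$.

**Theorem 1 (Upper bound).** Under Assumptions 1–4, for $1\le M\le\log_2T$, `BaProbe` satisfies
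$$R_T(\pi)\lesssim M\,T^{\frac{c_M}{2c_M-1}}\ln^4T.$$

*Proof.* We have $B\ge\sqrt T$, and $\tau_m\ge3/2$ for $m\ge2$. Hence $\eta_m\in[1/T,1/2]$ for large $T$.

Copy $m$ runs only in batches $i$ with $m-k_m\le i\le m-1$. By (4), for each such $i$,
$$n(\eta_m)\le1+C_0B^{\tau_i}/\ln^3T.$$
At most $M\le\log_2T$ copies share batch $i$, so they fit into its $\lfloor B^{\tau_i}/M\rfloor$ rounds. The policy is therefore well defined.

Batch 1 has regret at most $B$. Batch $m\ge2$ has at most $B^{\tau_m}$ rounds, whose contexts are independent of $\phi_m$. By Proposition 1, playing $\phi_m$ costs $\lesssim B^{\tau_m}\eta_m\ln^2T\lesssim B\ln^4T$. Since $(\tau_m-1)(1+1/k_m)=1$, the exploration of copy $m$ costs $\lesssim B\ln^3T$. Summing over $m$ completes the proof. ∎

**Remark 2 (Comparison with previous work).** In the analysis of Jiang and Ma (2025a), the region that still needs exploring has about the same cost as the error bound of the current rule. Here, after stage $j$, its cost is bounded only by about $r_j$, and separate batches must be spent to reduce it.

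The effect depends on bandit feedback. With $k=1$, Proposition 1 gives error $\tilde O(n^{-1/2})$ from $n$ randomized rounds. If both rewards were revealed at the end of each batch, such rounds could be simulated for free. The usual grid would then give the exponent in (1) with $\gamma=1/2$, despite the jumps.

The next theorem, proved in Appendix B, shows that the extra batches are necessary.

**Theorem 2 (Minimax lower bound).** Let $1\le M\le\log_2T$. For every $M$-batch policy $\pi$, with a fixed or data-dependent grid, some instance satisfying Assumptions 1–4 has
$$R_T(\pi)\gtrsim T^{\frac{c_M}{2c_M-1}}(\ln T)^{-6-8\alpha}.$$
In this instance the contexts are uniform, the noise is standard Gaussian, $f_-=0$, $f_+$ takes at most three values, and $\Gamma$ is one curve of length at most one.

**Corollary 1.** The minimax exponent $\beta_M$ has the following properties.

1. For $M=M(T)\le\log_2T$, regret $\sqrt T(\ln T)^{O(1)}$ is attainable if and only if $M=\Omega(\ln T/\ln\ln T)$.
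2. The least $M$ for which $\beta_M$ equals the $j$-batch Lipschitz exponent $2^{j-1}/(2^j-1)$ is $2^j-j$.
3. The sequence $(\beta_M)$ is constant on arbitrarily long intervals.

*Proof.* We have $\beta_M=\frac12+\frac1{4c_M-2}$. Also $M/2<c_M\le M$, because $n\le F(n)<2n$ for $n\ge1$. With Theorems 1 and 2, this gives the first claim. The second follows from $F(2^{j-1}-1)=2^j-j-1$. The third follows from $F(2^j)-F(2^j-1)=j+1$. ∎

## 5 Conclusion

Jumps across curves leave the offline and sequential exponents of the planar problem unchanged at $\alpha=1$, yet they increase the required number of batches exponentially. The exact tradeoff is a staircase governed by the power of two in a factorial.

The results are worst-case statements, and the logarithmic factors are not optimized. The lower bound uses an irregular curve, so it does not apply to a learner who knows that the regions are discs. For $\alpha<1$ the class is larger and the lower bound remains valid. At $M=3$ it exceeds (1) whenever $\alpha>2\sqrt3-3$, but we have not determined the exact exponent for $\alpha<1$. More than two arms and dimensions $d\ge3$ also remain open.

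**Broader Impact Statement.** This work is theoretical and reports no experiments. It indicates that a trial schedule designed for smooth effects can leave too few interim analyses to find small subgroups that respond differently.

## Appendix A: Proof of the Regret Upper Bound

It remains to prove Proposition 1. Write $\bar\Delta_I=\mathbb E[\Delta(X)\mid X\in I]$. Let $\lambda(x)$ be the power of two with $\lambda(x)\le|\Delta(x)|<2\lambda(x)$, and put $\lambda(x)=0$ if $\Delta(x)=0$. There are $O(\ln T)$ levels and $O(\ln T)$ stages. By Assumptions 2 and 3,
$$P_X(\text{union of the cut squares of side }r)\le p_{\max}Ar.\tag{5}$$

Fix a stage $j$, a $\lambda$-block $Q$, a sign $a$ and a level $\lambda'\ge\lambda$. The *witness set* $\mathcal W_j(Q,a,\lambda')$ consists of the clean $\lambda'$-pixels $I\subset Q\cap U_{j-1}$ that contain a point $x$ with
$$a\Delta(x)<0,\qquad\max\{\lambda,\lambda(x)\}=\lambda'.$$

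**Definition 1.** Let $\mathcal E$ be the event that, in every stage $j$ and at every level $\lambda$:

- (a) every selected $\lambda$-pixel $I$ satisfies $|\bar Z_I-\bar\Delta_I|\le\lambda/16$;
- (b) every $\lambda$-block contained in $U_{j-1}$ contains a selected $\lambda$-pixel;
- (c) every witness set with at least $r_j/\eta$ members has a selected member.

**Lemma 2.** $\mathbb P(\mathcal E^c)\le T^{-5}$.

*Proof.* Condition on the past and on the selection in stage $j$. A selected $\lambda$-pixel $I$ receives a binomial number of contexts with mean at least $p_{\min}C_0\lambda^{-2}\ln T$. All these rounds are explored. Given which rounds they are, the $Z_t$ are i.i.d. with mean $\bar\Delta_I$, and are sub-Gaussian with an absolute variance proxy. For large $C_0$, the Chernoff and sub-Gaussian tail bounds show that (a) fails for $I$ with probability at most $T^{-10}$.

Each requirement in (b) or (c) concerns a family of at least $r_j/\eta$ eligible pixels, determined before the selection. None of them is selected with probability at most $(1-q_j)^{r_j/\eta}\le T^{-10}$. There are $O(T^2\ln^2T)$ requirements in all, so a union bound finishes the proof. ∎

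Pixels are eligible only if they are entirely unlabeled. The next lemma shows that this restriction loses nothing that we need.

**Lemma 3.** On $\mathcal E$, let $\lambda$ be a level of stage $j$, and let $x\in U_{j-1}$ satisfy $|\Delta(x)|<2\lambda$. Then every clean dyadic square $S\ni x$ of side at most $r_j/\lambda$ is contained in $U_{j-1}$.

*Proof.* Otherwise $S$ meets a $\lambda'$-block $Q$ certified in some stage $i<j$. Since $x\notin Q$, we have $Q\subsetneq S$, so $r_i/\lambda'\le r_j/(2\lambda)$. By (3), $\lambda'\ge4\lambda$. By (i) and (a), $Q$ contains a pixel $I$ with $|\bar\Delta_I|\ge\frac{11}{16}\lambda'\ge\frac{11}4\lambda$. But (2) gives $|\Delta|<2\lambda+\lambda/16$ on $S$, a contradiction. ∎

**Lemma 4.** On $\mathcal E$, we have $\mu(U_j)\lesssim r_j\ln T$ for every $j$.

*Proof.* The case $j=0$ is trivial. Let $j\ge1$ and $x\in U_{j-1}$. Suppose that $\lambda=\lambda(x)\ge\sqrt{r_j}$ and that the $\lambda$-block $Q\ni x$ is clean.

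By Lemma 3, $Q\subset U_{j-1}$, so by (b) it contains a selected $\lambda$-pixel. With $a=\operatorname{sgn}\Delta(x)$, (2) gives $a\Delta\ge\frac{15}{16}\lambda$ on $Q$. By (a), conditions (i) and (ii) both hold. Thus $x\notin U_j$.

Every point of $U_j$ therefore either has $|\Delta(x)|<2\sqrt{r_j}$ or lies in a cut $\lambda(x)$-block. By Assumption 4 and (5),
$$\mu(U_j)\lesssim r_j^{(1+\alpha)/2}+\sum_\lambda\lambda\cdot\frac{r_j}{\lambda}\lesssim r_j\ln T.\qquad∎$$

**Lemma 5.** On $\mathcal E$, the wrongly labeled points have total cost $\lesssim\eta\ln^2T$.

*Proof.* Suppose that $x$ receives the label $a$ from a $\lambda$-block $Q$ in stage $j$, and that $a\Delta(x)<0$. Then $Q$ is cut, since on a clean block (i), (a) and (2) would give $a\Delta\ge\frac58\lambda$.

Let $\lambda'=\max\{\lambda,\lambda(x)\}$, and let $I\subset Q$ be the $\lambda'$-pixel containing $x$. Then $|\Delta(x)|<2\lambda'$. By (5), the points for which $I$ is cut have total cost
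$$\lesssim\sum_{\lambda'}\lambda'\cdot\frac\eta{\lambda'}\lesssim\eta\ln T.$$

If $I$ is clean, then Lemma 3 at level $\lambda'$ gives $I\subset U_{j-1}$, so $I\in\mathcal W_j(Q,a,\lambda')$. No member of this witness set was selected. Indeed, by (a) and (2), a selected member $I'$ would satisfy $a\bar Z_{I'}\le\lambda/8$ if $\lambda'=\lambda$, and $a\bar Z_{I'}\le-\frac78\lambda'$ if $\lambda'>\lambda$. These contradict (i) and (ii), respectively. By (c), the witness set has fewer than $r_j/\eta$ members.

There are at most $A\lambda/r_j$ cut $\lambda$-blocks, each certified with at most one sign. For fixed $j,\lambda,\lambda'$, the points for which $I$ is clean therefore cost at most
$$\frac{A\lambda}{r_j}\cdot\frac{r_j}\eta\cdot p_{\max}\Big(\frac\eta{\lambda'}\Big)^2\cdot2\lambda'=2Ap_{\max}\,\eta\,\frac\lambda{\lambda'}.$$
The sum over $\lambda'\ge\lambda$ is geometric. Summing over $\lambda$ and $j$ gives the claim. ∎

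*Proof of Proposition 1.* In the last stage $r_j=\eta$. Lemmas 2, 4 and 5 thus give $\mathbb E\operatorname{err}(\phi)\lesssim\eta\ln^2T$.

Stage $j$ explores only inside $U_{j-1}$. Given the past, a fixed point lies in a selected pixel with probability $\lesssim q_j\ln T$. By Lemmas 2 and 4 and (3), the expected regret of exploration in this stage is
$$\lesssim n(\eta)\cdot q_j\ln T\cdot\mathbb E\mu(U_{j-1})\lesssim\frac{r_{j-1}}{\eta\,r_j}\ln^4T\lesssim\eta^{-1-1/k}\ln^4T.$$
Summing over the stages completes the proof. ∎

## Appendix B: Proof of the Regret Lower Bound

We hide islands on a random Cantor-type set. We show that short batches barely change its posterior law, and that each long batch can follow it only a limited number of generations deeper.

The proof draws on three earlier ideas. Hiding a thin random set in noise is in the spirit of Arias-Castro et al. (2008). Revealing one layer per round is the method of parallel query lower bounds (Nemirovski, 1994; Balkanski and Singer, 2018). The treatment of data-dependent grids follows Gao et al. (2019).

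**Quantities of interest.** Let $\ell=\lceil\log_2T\rceil\ge M$ and $h=\ell^{-4}$. Let $s$ be the power of two in $(h^\alpha/2,h^\alpha]$. In this appendix,
$$B=\Big(\frac T{4\ell}\Big)^{\beta_M},\qquad\bar t_m=\sum_{i=1}^m\lceil B^{\tau_i}\rceil,\qquad J_m=\lceil(\tau_m-1)\log_2B\rceil.$$
Then $\bar t_m\le2MB^{\tau_m}$, $\bar t_M<T$, $J_m\le\ell$ and $Ms^2\le\ell^{-7}$.

**The prior.** For $m=1,\dots,M$, grow independent random trees in the squares $S_m=[(m-1)s,ms)\times[0,s)$.

- The root $S_m$ is *kept* and has depth $0$.
- In each kept square of depth less than $J_m$, keep one of the two left quadrants and one of the two right quadrants, uniformly and independently.
- Each kept square of depth $J_m$ is an *island* independently with probability $1/2$.

At depth $i$ there are $2^i$ kept squares, one in each column of width $s2^{-i}$. Set $f_-=0$. Set $f_+=h$ on the islands, $f_+=-h$ on the rest of $\bigcup_mS_m$, and $f_+=0$ elsewhere. The contexts are uniform, and the two arms have independent standard Gaussian noise.

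Let $\Gamma$ be the union of the boundaries of all kept squares. It is a connected finite union of segments, of length at most $4Ms(\ell+1)\le1/2$. Traversing each segment twice gives a curve of length at most one, and $f_+$ is constant on every clean square. So Assumption 3 holds. Assumption 4 holds because $|\Delta|=h$ on an area $Ms^2\le Dh^\alpha$ and $\Delta=0$ elsewhere.

From now on $\mathbb P$ includes the draw of the instance, and $\mathcal R$ is the regret averaged over the prior. It suffices to prove $\mathcal R\gtrsim B\ell^{-5-8\alpha}$. We may therefore assume that
$$\mathcal R\le hB\ell^{-7}.\tag{6}$$

**Choosing a batch.** Since $t_M=T>\bar t_M$, one of the events
$$\mathcal B_m=\{t_i\le\bar t_i\text{ for all }i<m,\ \ t_m>\bar t_m\}$$
always occurs. Fix $m$ with $\mathbb P(\mathcal B_m)\ge1/\ell$. Write $S=S_m$, $J=J_m$, $k=k_m$ and $b=m-k-1\ge0$.

Call the $4^J$ dyadic subsquares of $S$ at depth $J$ *cells*. Let $\mathcal L$ be the union of the kept cells, which has area $s^22^{-J}$. Call round $t$ *early* if $t\le\bar t_b$. By (4),
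$$\bar t_b\le2M4^J.\tag{7}$$

Let $\mathcal D$ consist of the contexts and the rewards of both arms in all early rounds, together with the other $M-1$ trees and their islands.

**Lemma 6 (Early data reveal little).** There is a $\mathcal D$-measurable event $\mathcal G$, with $\mathbb P(\mathcal G)\ge1-3\ell^{-2}$, on which the following holds. Given $\mathcal D$, the tree in $S$ is again generated from the root by independent choices. Each quadrant of a kept square is kept with probability at most $\frac12+\ell^{-2}$. Each kept cell is an island with probability in $[1/3,2/3]$.

*Proof.* Let $\mathbb P_0$ be the law of $\mathcal D$ when $S$ contains no islands. For a cell $C$ containing $N_C$ early contexts, the likelihood ratio for $C$ being an island is
$$\Lambda_C=\exp(v_Cg_C-v_C^2/2),\qquad v_C=2h\sqrt{N_C}.$$
Under $\mathbb P_0$, given the contexts, the $g_C$ are independent standard Gaussians. For an empty cell, $\Lambda_C=1$.

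Put $W_C=(1+\Lambda_C)/2$. For a larger dyadic square $Q\subset S$ with left quadrants $Q^1,Q^2$ and right quadrants $Q^3,Q^4$, put
$$W_Q=\frac{W_{Q^1}+W_{Q^2}}2\cdot\frac{W_{Q^3}+W_{Q^4}}2.\tag{8}$$
Thus $W_Q$ is the prior mean, given that $Q$ is kept, of the product of $\Lambda_C$ over the islands in $Q$. In particular, $W_S$ is the density of the law of $\mathcal D$ with respect to $\mathbb P_0$.

By Bayes' rule, the posterior is generated from the root by independent choices. In a kept square $Q$, the quadrant $Q^1$ is kept with probability $W_{Q^1}/(W_{Q^1}+W_{Q^2})$, and similarly for the other quadrants. A kept cell $C$ is an island with probability $\Lambda_C/(1+\Lambda_C)$. The stated bounds therefore hold on
$$\mathcal G=\{|W_Q-1|\le2\ell^{-2}\text{ for all dyadic }Q\subset S\text{ of depth at most }J\}.$$

It remains to bound $\mathbb P(\mathcal G)$. By (7), each $N_C$ is binomial with mean at most $2Ms^2\le1$. Hence all $N_C$ are less than $\ell$, except with probability $4^\ell/\ell!$. Condition on such contexts and work under $\mathbb P_0$.

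Let $\xi_Q=W_Q-1$ and $p=4\ell$. These variables are centered, and they are independent for disjoint squares. For a cell we have $v_C\sqrt p\le4\ell^{-3}$. The inequality $|e^y-1|\le|y|e^{|y|}$ and Cauchy–Schwarz then give $\|\xi_C\|_p\le C_1\ell^{-3}$ for an absolute constant $C_1$.

We show by induction from the cells upward that $\|\xi_Q\|_p\le\ell^{-2}$. By (8),
$$\xi_Q=\tfrac12\sum_{i=1}^4\xi_{Q^i}+\zeta_Q,\qquad\zeta_Q=\tfrac14(\xi_{Q^1}+\xi_{Q^2})(\xi_{Q^3}+\xi_{Q^4}).$$
The two factors of $\zeta_Q$ are independent. So $\zeta_Q$ is centered, and the induction hypothesis gives $\|\zeta_Q\|_p\le\ell^{-4}$. Put $\zeta_C=\xi_C$ for cells. Iterating,
$$\xi_Q=\sum_{j\ge0}2^{-j}\sum_{Q'}\zeta_{Q'},$$
where $Q'$ ranges over the $4^j$ subsquares $j$ generations below $Q$, and $j$ stops at the cells.

For independent centered variables, symmetrization and Khintchine's inequality give $\|\sum_iV_i\|_p\le2\sqrt p\,(\sum_i\|V_i\|_p^2)^{1/2}$. Applied to an inner sum, this produces a factor $2^j$, which cancels $2^{-j}$. Hence, for large $\ell$,
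$$\|\xi_Q\|_p\le2\sqrt p\,(C_1\ell^{-3}+\ell\cdot\ell^{-4})\le\ell^{-2}.$$
This completes the induction.

Markov's inequality and a union bound over at most $2\cdot4^\ell$ squares now give
$$\mathbb P_0(\mathcal G^c)\le4^\ell/\ell!+2\cdot4^\ell\,2^{-4\ell}\le\ell^{-2}.$$
Finally, $\mathbb P(\mathcal G)=\mathbb E_0[W_S1_{\mathcal G}]\ge(1-2\ell^{-2})(1-\ell^{-2})$. ∎

**Probes and modified runs.** A *probe* is a round $t\in(\bar t_b,\bar t_{m-1}]$ with $X_t\in S$ and $a_t=+1$. Let $N$ be the number of probes. A probe outside $\mathcal L$ costs $h$, so (6) gives
$$\mathbb EN\le\mathcal R/h+\bar t_{m-1}s^22^{-J}\le B\ell^{-7}+2Ms^2B\le3B\ell^{-7}.\tag{9}$$

Draw $u$ uniformly from the base of $S$, independently of everything else. Let $Q_i$ be the kept square of depth $i$ that lies above $u$.

Let *run $i$* be the run of the policy in which the islands inside $Q_i$ are removed after the early rounds, so that $f_+=-h$ on all of $Q_i$ from then on. It has the same early data, later contexts, later noise and internal randomness as the true run.

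Let $\mathcal H_i$ be the $\sigma$-field generated by $\mathcal D$, the square $Q_i$, all choices in the tree other than those inside $Q_i$, the later contexts and noise, and the policy's randomness. Run $i$ is $\mathcal H_i$-measurable. Given $\mathcal H_i$, the choices inside $Q_i$ have the posterior law of Lemma 6, and $u$ is independent of them and uniform on the base of $Q_i$. Hence, on $\mathcal G$, for any $\mathcal H_i$-measurable point $x\in Q_i$ and any $i\le i'\le J$,
$$\mathbb P(x\in\mathcal L\cap Q_{i'}\mid\mathcal H_i)\le\big(\tfrac12+\ell^{-2}\big)^{J-i}\,2^{i-i'}\le2\cdot2^{i-J}\,2^{i-i'}.\tag{10}$$

**Lemma 7 (A typical kept cell is not probed).** Let $E$ be the event that no probe of batches $1,\dots,m-1$ lands in $Q_J$. Then $\mathbb P(\mathcal G\cap\mathcal B_m\cap E^c)\le\ell^{-2}$.

*Proof.* If $k=0$ there are no probes. Otherwise, for $0\le j\le k$, put $i_j=\lfloor jJ/k\rfloor$. Let $E_j$ be the event that no probe of batches $1,\dots,b+j$ lands in $\mathcal L\cap Q_{i_j}$. Then $E_k=E$. Also $\mathcal B_m\subset E_0$, because on $\mathcal B_m$ the first $b$ batches contain only early rounds. It therefore suffices to bound the probabilities of $\mathcal G\cap(E_{j-1}\setminus E_j)$.

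Fix $j\ge1$. Write $i=i_{j-1}$, $i'=i_j$ and $\theta=B\ell^{-7/2}2^{-i}$. Given the instance and the true run, $Q_i$ is uniform among $2^i$ disjoint squares. By (9) and Markov's inequality, more than $\theta$ probes land in $Q_i$ with probability at most $3\ell^{-7/2}$.

Suppose that at most $\theta$ probes land in $Q_i$ and that $E_{j-1}\setminus E_j$ occurs. Then a probe of batch $b+j$ lands in $\mathcal L\cap Q_{i'}$. All previous batches ended before time $\bar t_{m-1}$, and none of their probes landed in $\mathcal L\cap Q_i$. They therefore gave the same feedback in the true run and in run $i$, so the two runs take the same actions in batch $b+j$.

It follows that run $i$ makes at most $\theta$ probes in $Q_i$ during batch $b+j$, and that one of them lies in $\mathcal L\cap Q_{i'}$. The probes of run $i$ are $\mathcal H_i$-measurable. By (10), this event and $\mathcal G$ occur together with probability at most
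$$2\theta\,2^{i-J}2^{i-i'}\le4B\ell^{-7/2}\,2^{-J(1+1/k)}\le4\ell^{-7/2}.$$
Here we used $i'-i\ge J/k-1$ and $2^J\ge B^{\tau_m-1}=B^{k/(k+1)}$.

Summing over the $k\le\ell$ values of $j$ gives $7\ell^{-5/2}\le\ell^{-2}$. ∎

*Proof of Theorem 2.* Let $H=\mathcal G\cap\mathcal B_m\cap E$. By Lemmas 6 and 7,
$$\mathbb P(H)\ge\ell^{-1}-4\ell^{-2}\ge\frac1{2\ell}.$$

If $\mathcal B_m\cap E$ holds in either the true run or run $J$, then the two runs receive identical feedback in the first $m-1$ batches, and so it holds in both. Hence $H\in\mathcal H_J$.

Fix $t\in(\bar t_{m-1},\bar t_m]$. Let $\pi_t:\mathcal X\to\mathcal A$ be the rule used in round $t$, given the past and the policy's randomness. On $H$, round $t$ belongs to batch $m$, so $\pi_t$ equals the $\mathcal H_J$-measurable rule of run $J$.

On $H$, given $\mathcal H_J$, the cell $Q_J$ is an island with probability in $[1/3,2/3]$. The conditional expected fraction of $Q_J$ on which $\pi_t$ plays the wrong arm is therefore at least $1/3$.

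Given the instance and the true run, $Q_J$ is a uniformly chosen kept cell. So the expected fraction of $\mathcal L$ on which $\pi_t$ is wrong is at least $\mathbb P(H)/3\ge1/(6\ell)$. Since $X_t$ is independent of $\pi_t$ and of the instance, round $t$ has expected regret at least $hs^22^{-J}/(6\ell)$.

There are at least $B^{\tau_m}$ such rounds, and $2^J\le2B^{\tau_m-1}$. Hence
$$\mathcal R\ge\frac{hs^2B}{12\,\ell}\gtrsim B\,\ell^{-5-8\alpha}\gtrsim T^{\beta_M}\ell^{-6-8\alpha}.$$
Some instance in the support of the prior has regret at least $\mathcal R$, which completes the proof. ∎
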